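# Variance Reduction by the Gamma Kernel Distribution Function Estimator under Summable Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent data and a smooth target on $[0,\infty)$, the gamma kernel estimator of a distribution function is known to have smaller variance than the empirical distribution function at second order. We obtain the second-order term, at almost every point, for every stationary sequence with a continuous marginal distribution and summable strong mixing coefficients. Neither marginal nor joint densities are required. Dependence affects this term only through exact ties, which enlarge it. Under a finite mean and a quantile form of the mixing condition, we find the limit of $n^{4/3}$ times the largest reduction in mean integrated square error (MISE) over deterministic bandwidths, and we characterize the distributions for which it is positive. Counterexamples show that neither condition on the mixing rate can be relaxed. The results are applied to Metropolis–Hastings output.

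**Keywords:** Gamma kernel; Cumulative distribution; Strong mixing; Second-order variance; Ties.

## Introduction

Let $X_1,\dots,X_n$ be nonnegative observations with a common continuous distribution function $F$. The empirical distribution function $F_n(x)=n^{-1}\sum_{i=1}^n I(X_i\le x)$ is an unbiased estimator of $F$, but it is a step function. Kernel smoothing [1] removes the steps. For independent data and smooth $F$, it also lowers the variance at second order [2, 3].

On the half-line, symmetric kernels suffer from boundary bias. Chen [4] used gamma kernels to address this for densities, and Mombeni et al. [5] brought asymmetric kernels to distribution functions. Mansouri et al. [6] studied the estimator

$$\hat F_G(x)=\frac1n\sum_{i=1}^n\int_{X_i}^\infty k_G(t;x,b)\,dt,\qquad k_G(t;x,b)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)}.$$

Writing $f=F'$, their Theorem 1 gives at interior points

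$$\operatorname{bias}\hat F_G(x)\approx b\{f(x)+\tfrac12xf'(x)\},\qquad \operatorname{var}\hat F_G(x)\approx \frac{F(x)\{1-F(x)\}}n-\frac{f(x)}n\sqrt{\frac{xb}{\pi}}. \tag{1}$$

From this they derive a MISE reduction of order $n^{-4/3}$. Lafaye de Micheaux and Ouimet [7] obtained such expansions for the gamma kernel and four other kernels. Both papers assume independence and two bounded continuous derivatives of $F$. Parallel results for Szász–Mirakyan smoothing appear in [8, 9].

The closest work we know for dependent data concerns symmetric kernels, under quadrant dependence [10] or geometric strong mixing [11, 12]. In particular, Chen and Tang [12] found a second-order variance reduction for kernel quantile estimators. They assume smooth joint distributions of pairs of observations, which rules out ties. Sköld and Roberts [13] showed that the ties in Metropolis–Hastings output change the variance of kernel *density* estimators.

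In this paper we extend the variance formula in (1), at almost every $x$, to all stationary sequences with continuous $F$ and summable mixing coefficients (Theorem 1). The density $f$ is replaced by a sum of densities of ties. Assuming a finite mean and Assumption 3 below, we then compute the optimal MISE reduction and give a necessary and sufficient condition on $F$ for it to have order $n^{-4/3}$ (Theorem 2). To our knowledge, this characterization is new even for independent data. Theorem 3 shows that both mixing conditions are sharp.

As in [6, 7], the bandwidth in our theorems is deterministic. We do not extend the separate pointwise formula of [6] for the boundary layer $x=O(b)$. Our MISE results do include that layer.

The next section contains the expansions. It is followed by the counterexamples and an application. Three lemmas are collected in the Appendix.

For $k\ge1$, let $\alpha(k)$ be the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over $E_1\in\sigma(X_i,i\le0)$ and $E_2\in\sigma(X_i,i\ge k)$. Put $\alpha(0)=1$ and $Q(u)=\inf\{x\ge0:1-F(x)\le u\}$. The letter $C$ denotes constants free of $n$ and $b$. We use the following assumptions.

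**Assumption 1:** The sequence $(X_i)_{i\in\mathbb Z}$ is nonnegative and strictly stationary, and $F$ is continuous.

**Assumption 2:** $\sum_k\alpha(k)<\infty$.

**Assumption 3:** $\sum_k\int_0^{\alpha(k)}\sqrt{Q(u)}\,du<\infty$.

Assumption 3 is a condition of the type introduced in [14]. It implies Assumption 2, and the two are equivalent when $F$ has bounded support. For any $F$ with finite mean, $\sum_k\sqrt{\alpha(k)}<\infty$ is sufficient.

## Asymptotic properties of the estimator under dependence

Let $T,T'$ be independent variables with density $k_G(\cdot;x,b)$, and put $G\varphi(x)=E\varphi(T)$. Then $\hat F_G=GF_n$. We have

$$E(T-x)=b,\qquad E(T-x)^2=xb+2b^2,\qquad E(T-x)^4\le Cb^2(x+b)^2. \tag{2}$$

For fixed $x>0$ and $b\to0$, $(T-x)/\sqrt{xb}$ is asymptotically standard normal. Hence $E|T-T'|\sim2\sqrt{xb/\pi}$.

The monotone function $x\mapsto P(X_0=X_k\le x)$ has a derivative $f_k(x)$ almost everywhere, and $f_0=f$. Define

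$$\tau_n(x)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)f_k(x),\qquad \tau(x)=\sum_{k\in\mathbb Z}f_k(x).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For Lebesgue almost every $x>0$, we have $\tau(x)<\infty$ and, as $b\to0$,*

$$\operatorname{var}\hat F_G(x)=\operatorname{var}F_n(x)-\frac1n\sqrt{\frac{xb}\pi}\,\{\tau_n(x)+o(1)\}, \tag{3}$$

*uniformly in $n\ge1$. For independent data, (3) holds with $\tau_n=f$ at every $x>0$ where $F$ is differentiable.*

*The bias is $o(\sqrt b)$ at every $x>0$ where $F$ is differentiable. It is $b\{f(x)+\frac12xf'(x)\}+o(b)$ at every $x>0$ where $F$ is twice differentiable.*

**Proof:** The bias is $EF(T)-F(x)$. Both statements about it follow from Taylor's formula with Peano remainder, the boundedness of $F$, and (2).

Partition the half-line into $N$ intervals of probability $1/N$, and apply Lemma 1 to the vectors of their indicators. This gives $P(X_0=X_k)\le 1/N+C\alpha(|k|)$ for every $N$. Hence $\int\tau\le C\sum_k\alpha(k)<\infty$.

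Put

$$H_k(s,t)=P(X_0\le s,X_k\le t)-F(s)F(t),\qquad d_k=EH_k(T,T')-H_k(x,x).$$

Then $d_{-k}=d_k$ and

$$n\{\operatorname{var}\hat F_G(x)-\operatorname{var}F_n(x)\}=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)d_k. \tag{4}$$

*Step 1: a fixed lag.* Splitting according to the order of $X_0$ and $X_k$ gives

$$P(X_0\le s,X_k\le t)=P(X_0=X_k\le s\wedge t)+P(X_0<X_k\le t)+P(X_k<X_0\le s)-R(s,t),$$

where $R(s,t)=P(s<X_0<X_k\le t)+P(t<X_k<X_0\le s)$.

Let $h=|s-x|+|t-x|$. If $h\le1/m$, then $R(s,t)\le\rho_m([x-h,x+h])$, where

$$\rho_m(J)=P(X_0\in J,\ 0<|X_0-X_k|\le1/m).$$

The Lebesgue derivatives of the measures $\rho_m$ decrease with $m$, and their integrals tend to zero. They therefore tend to zero almost everywhere, and $R(s,t)=o(h)$ for almost every $x$.

The other three terms, and $F$, are monotone functions of one variable, so they are differentiable almost everywhere. Since $s\wedge t=(s+t-|s-t|)/2$, for almost every $x$ there are numbers $c_1,c_2$ such that

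$$H_k(s,t)-H_k(x,x)=c_1(s-x)+c_2(t-x)-\tfrac12f_k(x)|s-t|+o(h).$$

As $H_k$ is bounded, the remainder is at most $\varepsilon h+C_\varepsilon h^2$ for all $s,t$ and each $\varepsilon>0$. Taking expectations and using (2), we obtain

$$d_k=-\sqrt{xb/\pi}\,f_k(x)+o(\sqrt b). \tag{5}$$

For $k=0$ we have $R=0$, so (5) holds wherever $F$ is differentiable. This settles the independent case, in which $H_k=0$ for $k\neq0$.

*Step 2: the large lags.* For $L\ge0$, put

$$\Psi_{n,L}(s,t)=\sum_{k\ge2^L}(1-k/n)_+H_k(s,t).$$

For a compact interval $J$, let $\omega_1(J)$ be the supremum of $|\Psi_{n,L}(s',t)-\Psi_{n,L}(s,t)|$ over all $n$ and all $s,s',t\in J$. Define $\omega_2(J)$ in the same way with the two arguments exchanged, and let $\omega=\omega_1+\omega_2$. We claim that every finite family of intervals $J_i$ with disjoint interiors satisfies

$$\sum_i\omega(J_i)\le\varepsilon_L:=C\sum_{\ell\ge L}2^\ell a(2^\ell), \tag{6}$$

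where $a$ is defined in Lemma 2. By that lemma, $\varepsilon_L\to0$.

Choose $s_i\le s_i'$ and $t_i$ in $J_i$, an integer $q\ge1$, and weights $|w_k|\le1$. The events $\{s_i<X_0\le s_i'\}$ are disjoint. Conditioning on $X_0$ and applying Lemma 2 gives

$$\begin{aligned}&\sum_i\Big|\sum_{k=q}^{2q-1}w_k\{H_k(s_i',t_i)-H_k(s_i,t_i)\}\Big|\\&\qquad\le E\max_i\Big|E\Big(\sum_{k=q}^{2q-1}w_k\{I(X_k\le t_i)-F(t_i)\}\,\Big|\,X_0\Big)\Big|\le Cq\,a(q).\end{aligned} \tag{7}$$

In (6), however, $n$ may vary with $i$. To allow this, write

$$(1-k/n)_+=\sum_{l\ge0}c_l(n,q)\cos\frac{\pi lk}{2q},\qquad q\le k<2q.$$

If $n\le q$, take all coefficients to be zero. If $n>q$, use the cosine series of $(1-u/n)_+$ on $[0,2q]$. Then $|c_0|\le1$, and integration by parts gives $|c_l|\le8q/(\pi^2l^2n)\le l^{-2}$ for $l\ge1$.

These bounds do not depend on $n$. Apply (7) to each cosine, and sum over $l$ and over $q=2^\ell$, $\ell\ge L$. This proves (6) for $\omega_1$. The time-reversed sequence has the same mixing coefficients, which gives the bound for $\omega_2$.

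Let $W_L(v)$ be the supremum of $\sum_i\omega(J_i)$ over such families contained in $[0,v]$. Then $W_L$ is nondecreasing, $W_L\le\varepsilon_L$, and $\omega([u,v])\le W_L(v)-W_L(u)$. Taking the smallest interval that contains $s,t,x$, we find

$$\sup_n|\Psi_{n,L}(s,t)-\Psi_{n,L}(x,x)|\le|W_L(s)-W_L(x)|+|W_L(t)-W_L(x)|.$$

At a point where $W_L$ is differentiable, (2) gives

$$\limsup_{b\to0}b^{-1/2}E|W_L(T)-W_L(x)|\le\sqrt x\,W_L'(x).$$

*Step 3: conclusion.* In (4), use (5) for $|k|<2^L$ and Step 2 for the other lags. For almost every $x$ and every $L$,

$$\limsup_{b\to0}\sup_n\Big|\frac n{\sqrt b}\{\operatorname{var}\hat F_G(x)-\operatorname{var}F_n(x)\}+\sqrt{\frac x\pi}\,\tau_n(x)\Big|\le4\sqrt x\,W_L'(x)+2\sqrt x\sum_{k\ge2^L}f_k(x).$$

The last sum tends to zero almost everywhere as $L\to\infty$. Since $\int W_L'\le\varepsilon_L$, Fatou's lemma gives $\liminf_LW_L'(x)=0$ almost everywhere. This proves (3). ∎

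Thus $\tau_n\ge f$, with equality when there are no ties. In that case the reduction in variance is the same as for independent data, even if the pairs $(X_0,X_k)$ have singular laws.

The proof of (3) uses little about the gamma law. Suppose that a smoothing variable $T$ satisfies $E(T-x)=o(h)$ and $E(T-x)^2=O(h^2)$ as $h\to0$. The same argument shows that smoothing lowers the variance by $n^{-1}\{\frac12\tau_n(x)E|T-T'|+o(h)\}$ at almost every $x$. This covers the Birnbaum–Saunders and lognormal kernels, and ordinary nonnegative symmetric kernels with finite variance.

The exceptional null set cannot be removed. Let $F$ be uniform on $[0,2]$. Let $X_{i+1}=2-X_i$ with probability $1/2$, and let $X_{i+1}$ be a fresh draw otherwise. For odd $k\ge1$ we have $f_k=0$, while

$$H_k(s,t)=2^{-k}\{(s+t-2)_+/2-st/4\}\quad\text{on }[0,2]^2.$$

At $x=1$ this gives $d_k\sim2^{-k-1}\sqrt{b/\pi}$, so (3) fails there.

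We turn to the MISE over $(0,\infty)$. Define

$$V_n(b)=\int_0^\infty\{\operatorname{var}F_n-\operatorname{var}\hat F_G\}\,dx,\qquad B(b)=\int_0^\infty(\operatorname{bias}\hat F_G)^2\,dx.$$

The largest attainable reduction is

$$\Delta_n=\operatorname{MISE}(F_n)-\inf_{b>0}\operatorname{MISE}(\hat F_G)=\sup_{b>0}\{V_n(b)-B(b)\}.$$

If $F$ has a density that is locally absolutely continuous on $(0,\infty)$, put $B_F=\int_0^\infty(f+\frac12xf')^2dx$, which may be infinite. For all other $F$, put $B_F=\infty$. Finally, let

$$\kappa_k=\frac{E\{\sqrt{X_0}\,I(X_k=X_0)\}}{\sqrt\pi},\qquad A_n=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\kappa_k,\qquad A=\sum_{k\in\mathbb Z}\kappa_k.$$

**Theorem 2.** *Let Assumption 1 hold and let $EX_0<\infty$.*

*a. We have $V_n(b)\ge0$ for all $n$ and $b$. For each $n$, $\operatorname{MISE}(\hat F_G)<\operatorname{MISE}(F_n)$ for all sufficiently small $b$.*

*b. As $b\to0$, $B(b)/b^2\to B_F\in(0,\infty]$.*

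*c. If Assumption 3 also holds, then $A<\infty$ and, as $b\to0$, uniformly in $n$,*

$$\operatorname{MISE}(\hat F_G)=\operatorname{MISE}(F_n)-\frac{\sqrt b}n\{A_n+o(1)\}+B(b). \tag{8}$$

*Moreover,*

$$\lim_{n\to\infty}n^{4/3}\Delta_n=\frac34\,\frac{A^{4/3}}{(4B_F)^{1/3}}. \tag{9}$$

*The limit is positive if and only if $B_F<\infty$. In that case it is attained by $b_{opt}=\{A/(4B_Fn)\}^{2/3}$.*

**Proof:** We work in $L^2(0,\infty)$ with $e_y$, $S$ and $\chi$ as in Lemma 3.

*Part a.* Let $Z=F-F_n=n^{-1}\sum_i(e_{X_i}-Ee_{X_0})$. Then

$$V_n(b)=E\|Z\|^2-E\|GZ\|^2=E\|SZ\|^2\ge0.$$

Let $X'$ be an independent copy of $X_0$. Expanding the square gives

$$nV_n(b)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\gamma_k,\qquad \gamma_k=E\langle Se_{X_0},Se_{X_k}\rangle-E\langle Se_{X_0},Se_{X'}\rangle. \tag{10}$$

Since $P(X_0=X')=0$, Lemma 3 and dominated convergence give

$$\gamma_k/\sqrt b\to\kappa_k,\qquad B(b)=E\langle Ge_{X_0}-e_{X_0},\,Ge_{X'}-e_{X'}\rangle=o(\sqrt b). \tag{11}$$

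For fixed $n$, it follows that $\{V_n(b)-B(b)\}/\sqrt b\to A_n/n\ge\kappa_0/n>0$.

*Part b.* Suppose first that $B_F<\infty$, and put $g=f+\frac12xf'$. Since $(x^2f)'=2xg$, we have $x^2f(x)=c+2\int_0^xtg(t)\,dt$. Integrability of $f$ near zero forces $c=0$. Thus $|f(x)|\le2x^{-1}\int_0^x|g|$, and Hardy's inequality gives $f\in L^2$. Consequently $\psi=|xf'|$ belongs to $L^2$, and so does its uncentered Hardy–Littlewood maximal function $\psi^{\#}$ [15].

By the Cauchy–Schwarz inequality, $F(t)/\sqrt t$ is bounded and tends to zero as $t\to0$. Let $\xi$ be a standard gamma variable of shape 2. For $x<b$,

$$|GF(x)-F(x)|\le EF(b\xi)+F(b)=o(\sqrt b).$$

The interval $(0,b)$ therefore contributes $o(b^2)$ to $B(b)$.

For $u$ between $x$ and $t$, we have $|t-u|/u\le|t-x|/x$. Hence

$$|F(t)-F(x)-f(x)(t-x)|=\Big|\int_x^t(t-u)f'(u)\,du\Big|\le\frac{(t-x)^2}x\,\psi^{\#}(x).$$

By (2), $|GF-F|\le b(|f|+3\psi^{\#})$ on $[b,\infty)$. The pointwise bias formula and dominated convergence now give $(GF-F)/b\to g$ in $L^2$.

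For the converse we follow the usual duality argument for saturation theorems [16]. Suppose that $\liminf_{b\to0}B(b)/b^2<\infty$. Along some sequence $b\to0$, $(GF-F)/b$ converges weakly in $L^2$ to a function $g$. For $s>0$, put $s_b=(1-e^{-sb})/b$. The definition of $\chi$ gives

$$\int_0^\infty e^{-sx}k_G(t;x,b)\,dx=\chi(te^{-sb}/b)\,e^{-s_bt}.$$

Therefore

$$\int_0^\infty e^{-sx}\frac{GF-F}b\,dx=\int_0^\infty F(t)\frac{e^{-s_bt}-e^{-st}}b\,dt-\frac1b\int_0^\infty F(t)e^{-s_bt}\{1-\chi(te^{-sb}/b)\}\,dt.$$

The first term on the right tends to $\frac12s^2\int tF(t)e^{-st}dt$. The absolute value of the second is at most $e^{sb}\int F(be^{sb}u)\{1-\chi(u)\}\,du$. This tends to zero because $F(0+)=0$ and $1-\chi$ is integrable. Uniqueness of Laplace transforms yields

$$xF(x)=2\int_0^x(x-t)g(t)\,dt. \tag{12}$$

So $F$ has a locally absolutely continuous density on $(0,\infty)$, with $f+\frac12xf'=\frac12(xF)''=g\in L^2$. Hence $B_F<\infty$. Identity (12) also shows that $g\ne0$, so $B_F>0$.

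*Part c.* Lemmas 1 and 3 give, for all $b$,

$$|\gamma_k|\le C\sqrt b\int_0^{\alpha(|k|)}\sqrt{Q(u)}\,du.$$

By Assumption 3 and (11), $A<\infty$ and $\sum_k|\gamma_k/\sqrt b-\kappa_k|\to0$. Together with (10), this proves (8).

Fix $A'>A$ and $0<B'<B_F$. There is $\delta>0$ such that, for all $n$ and all $b\le\delta$,

$$V_n(b)-B(b)\le A'\sqrt b/n-B'b^2\le\tfrac34A'^{4/3}(4B')^{-1/3}n^{-4/3}.$$

For $b>\delta$, the variable $T$ is stochastically larger than an exponential variable with mean $\delta$. Hence $GF\ge\eta$ for a constant $\eta>0$, and $B(b)\ge\int(\eta-F)_+^2dx>0$. On the other hand,

$$V_n(b)\le\operatorname{MISE}(F_n)\le\int_0^\infty\min\{1-F(x),C/n\}\,dx\to0.$$

These bandwidths therefore give no reduction for large $n$, and the upper bound in (9) follows.

If $B_F<\infty$, inserting $b_{opt}$ in (8) gives the lower bound, since $A_n\to A$. If $B_F=\infty$, the lower bound follows from part a. ∎

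For independent data, $A=E\sqrt{X_0}/\sqrt\pi$, and (9) has the constant found in [6, 7]. Bounded derivatives are not needed. For example, a gamma distribution has $B_F<\infty$ exactly when its shape exceeds $1/2$. This includes the shapes $0.7$ and $0.6$ simulated in [6] and [7], whose unbounded densities violate the assumptions of those papers.

In the other direction, a uniform distribution has $B_F=\infty$ because its density jumps. Its optimal reduction is $o(n^{-4/3})$, although $f+\frac12xf'$, computed away from the jumps, is square integrable.

## Results on the sharpness of the assumptions

We now show that each mixing condition is the weakest possible condition on the rate. The construction is a discrete-time version of Matheron's dead leaves model [17].

**Theorem 3.** *Let $F$ be a continuous distribution function on $[0,\infty)$ with finite mean. Let $(r_k)_{k\ge1}$ be a nonincreasing sequence in $[0,1]$ that tends to zero, and take $b=n^{-2/3}$.*

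*a. If $\sum_kr_k=\infty$, there is a stationary sequence with marginal $F$, with $\alpha(k)\le r_k$ and with no ties, for which $nV_n(b)/\sqrt b\to\infty$ and*

$$\frac n{\sqrt b}\{\operatorname{var}F_n(x)-\operatorname{var}\hat F_G(x)\}\to\infty$$

*at every $x>0$ with $0<F'(x)<\infty$.*

*b. If $\sum_k\int_0^{r_k}\sqrt{Q(u)}\,du=\infty$, there is a stationary sequence with marginal $F$ and $\alpha(k)\le r_k$ for which $nV_n(b)/\sqrt b\to\infty$.*

*In both cases, $n^{4/3}\Delta_n\to\infty$ whenever $B_F<\infty$.*

**Proof:** For $v>0$, let $\ell(v)=1+\#\{k\ge1:r_k>v\}$. Take a Poisson process of points $(i,v)\in\mathbb Z\times(0,\infty)$, with intensity $dv/\ell(v)$ for each $i$. We say that $(i,v)$ has mark $v$ and length $\ell(v)$, and that it covers the times $i,\dots,i+\ell(v)-1$.

The marks of the points covering a time $t$ form a Poisson process of unit rate. Their minimum $Y_t$ is thus standard exponential. Call the corresponding point the top point at $t$. In both constructions, $X_t$ is a fixed function of the mark of this point, an independent label attached to the point, and an independent variable attached to $t$. The sequence is therefore stationary.

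Let $\Pi_k$ be the set of labelled points covering both $0$ and $k\ge1$. Their marks have intensity $(1-k/\ell(v))_+dv$, which vanishes for $v\ge r_k$. Hence $P(\Pi_k\ne\emptyset)\le r_k$.

Given $\Pi_k$, the variables $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ are independent. The conditional probability of any event is constant on $\{\Pi_k=\emptyset\}$, so its variance is at most $r_k$. The Cauchy–Schwarz inequality gives $\alpha(k)\le r_k$.

Let $p_k(v)\,dv$ be the probability that $0$ and $k$ have the same top point, with mark in $dv$. Then $p_k(v)\ge e^{-2v}(1-k/\ell(v))_+$, and so

$$\sum_{k\ge1}p_k(v)\ge\tfrac12e^{-2}\,\#\{k\ge1:r_k>v\},\qquad0<v<1. \tag{13}$$

*Part b.* Put $X_t=Q(1-e^{-Y_t})$, which has distribution $F$. Given $\Pi_k$, the variables $X_0$ and $X_k$ are independent and identically distributed. Hence $\gamma_k\ge0$ in (10). Since $Q(1-e^{-v})\ge Q(v)$, (13) gives

$$\sum_{k\ge1}\kappa_k\ge\frac{e^{-2}}{2\sqrt\pi}\sum_{k\ge1}\int_0^{r_k}\sqrt{Q(v)}\,dv=\infty.$$

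Fatou's lemma, (10) and (11) give $nV_n(b)/\sqrt b\to\infty$.

*Part a.* Let the labels be uniform on $(0,1)$, and let $N_1,N_2,\dots$ be positive integers chosen below. If the top point at $t$ has length $m$, divide $(0,1)$ into $N_m$ equal cells. Draw $U_t$ uniformly from the cell containing the label of that point, independently for each $t$. Put $X_t=Q(1-U_t)$. This sequence has marginal $F$ and no ties.

Let $p_{k,m}$ be the probability that $0$ and $k$ share a top point of length $m$. Let $(X,X^{(m)})$ be the pair produced by two draws from a common random cell among $N_m$. Write $H^{(m)},d^{(m)},\gamma^{(m)}$ for the analogues of $H_k,d_k,\gamma_k$ for this pair. Distinct top points produce independent observations, so for $k\ge1$,

$$d_k=\sum_mp_{k,m}d^{(m)},\qquad\gamma_k=\sum_mp_{k,m}\gamma^{(m)}.$$

Put $\theta_{n,m}=2\sum_{k\ge1}(1-k/n)_+p_{k,m}$ and $\theta_n=\sum_m\theta_{n,m}$. These numbers do not depend on the $N_m$. We have $\theta_{n,m}\le2m$, and $\theta_n\to\infty$ by (13). With $M_n=\theta_n^{1/3}$, it follows that

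$$\sum_{m\le M_n}\theta_{n,m}=o(\theta_n). \tag{14}$$

For each $m$, only finitely many $n$ satisfy $M_n<m$. Also $E|X-X^{(m)}|\to0$ as $N_m\to\infty$, because $Q$ is integrable. Choose $N_m$ so large that $N_m\ge n$ and $E|X-X^{(m)}|\le1/n$ for all those $n$.

For $m>M_n$ we then have $|H^{(m)}-H_0|\le1/N_m\le1/n$. Therefore

$$|d^{(m)}-d_0|\le2/n,\qquad|\gamma_0-\gamma^{(m)}|=\tfrac12E\|S(e_X-e_{X^{(m)}})\|^2\le1/n.$$

Both bounds are $o(\sqrt b)$. For every $m$, we also have

$$|d^{(m)}|\le2E|F(T)-F(x)|=O(\sqrt b),\qquad|\gamma^{(m)}|\le\gamma_0=O(\sqrt b).$$

Combining these estimates with (4), (5), (10), (11) and (14) gives

$$n\{\operatorname{var}F_n(x)-\operatorname{var}\hat F_G(x)\}=\theta_n\sqrt b\,\{\sqrt{x/\pi}\,f(x)+o(1)\},\qquad nV_n(b)=\theta_n\sqrt b\,\{\kappa_0+o(1)\}.$$

This proves part a. The final assertion follows from $n^{4/3}\Delta_n\ge nV_n(b)/\sqrt b-B(b)/b^2$ and Theorem 2b. ∎

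In part a there are no ties, so formula (3) would predict the same reduction as for independent data. The actual reduction is larger by an unbounded factor.

## Estimation of a distribution function from Metropolis–Hastings output

Consider a stationary Metropolis–Hastings chain on $(0,\infty)$ with target density $f$ and absolutely continuous proposals. Let $p(x)$ be the probability of accepting a proposal from $x$. Suppose that Assumption 2 holds, as it does for a geometrically ergodic chain.

Given $X_0=x$, the law of $X_k$ is an atom of mass $\{1-p(x)\}^k$ at $x$ plus an absolutely continuous part. Hence $f_k=(1-p)^{|k|}f$, and almost everywhere on $\{f>0\}$,

$$\tau(x)=\frac{2-p(x)}{p(x)}\,f(x).$$

The second-order variance reduction in (1) is thus multiplied, as $n\to\infty$, by $(2-p)/p$. The same factor appears in the density estimation problem studied in [13].

Suppose also that the mean is finite, Assumption 3 holds and $B_F<\infty$. Then Theorem 2 applies with

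$$A=\frac1{\sqrt\pi}\int_0^\infty\sqrt x\,\frac{2-p(x)}{p(x)}\,f(x)\,dx.$$

For instance, if $p\le1/4$ everywhere, $A$ is at least seven times its value for independent data. The bandwidth $b_{opt}$ is then at least $7^{2/3}\approx3.66$ times as large, and the limit in (9) is at least $7^{4/3}\approx13.4$ times as large.

## Appendix

The first lemma is quoted from Merlevède, Peligrad and Utev [18]. Its bounded case is due to Dehling and Philipp [19].

**Lemma 1.** *Let $Y,Y'$ be square integrable random elements of a separable real Hilbert space. Suppose that they are measurable with respect to two $\sigma$-fields whose strong mixing coefficient is at most $\alpha\le1$. Let $Q_Y,Q_{Y'}$ be the upper quantile functions of $\|Y\|,\|Y'\|$. Then, for an absolute constant $C$,*

$$|E\langle Y,Y'\rangle-\langle EY,EY'\rangle|\le C\int_0^\alpha Q_Y(u)Q_{Y'}(u)\,du.$$

Let $\mathcal A$ be the second $\sigma$-field and suppose that $\|Y\|\le\rho$. Taking $Y'$ to be the direction of $E(Y|\mathcal A)-EY$ gives

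$$E\|E(Y|\mathcal A)-EY\|\le C\rho\alpha. \tag{A.1}$$

The next lemma bounds a block-averaged version of a dependence coefficient of Dedecker and Prieur [20]. Dyadic chaining of the kind used in [21, Chapter 7] would lose a logarithmic factor here. We avoid that loss by first applying a Calderón–Zygmund decomposition [15] to the empirical measure of the block.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and put*

$$a(q)=q^{-2}+q^{-3}\sum_{k=0}^q(k+1)^2\alpha(k).$$

*Then $\sum_{\ell\ge0}2^\ell a(2^\ell)<\infty$. For all $q\ge1$, all weights $|w_k|\le1$ and every finite set $\mathcal T$,*

$$E\max_{t\in\mathcal T}\Big|E\Big(\frac1q\sum_{k=q}^{2q-1}w_k\{I(X_k\le t)-F(t)\}\,\Big|\,X_0\Big)\Big|\le Ca(q),$$

*where $C$ depends only on $\sum_k\alpha(k)$.*

**Proof.** The first assertion follows from $(k+1)^2\sum_{\ell\ge0:\,2^\ell\ge k}4^{-\ell}\le16/3$. Monotonicity of $\alpha$ gives $\alpha(q)\le3a(q)$.

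By separating positive and negative parts, we may assume $0\le w_k\le1$. The variables $U_k=F(X_k)$ are uniform. Put $\mu=q^{-1}\sum_{k=q}^{2q-1}w_k\delta_{U_k}$. For a random measure $M\le\mu$ determined by this block, write

$$\bar M(J)=EM(J),\qquad M^*(J)=E(M(J)|X_0)-\bar M(J).$$

It suffices to bound $E\max_t|\mu^*((0,t])|$ over any finite subset of $(0,1]$.

We use two estimates. First, let $\mathcal J$ be a fixed finite family of disjoint intervals with $M(J)\le m$ for all $J\in\mathcal J$. Then $\sum_JM(J)^2\le m$, and (A.1) gives

$$E\max_{J\in\mathcal J}|M^*(J)|\le C\alpha(q)\sqrt m. \tag{A.2}$$

Second, every interval $J$ satisfies

$$E\{\mu(J)-\bar\mu(J)\}^4\le Ca(q). \tag{A.3}$$

This is the usual fourth-moment argument [21, Chapter 2]. Put $\zeta_k=w_k\{I(U_k\in J)-|J|\}$, and consider four ordered indices with successive gaps $g_1,g_2,g_3$. Splitting the product at a largest gap gives

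$$|E\zeta_{k_1}\zeta_{k_2}\zeta_{k_3}\zeta_{k_4}|\le4\alpha(\max_i g_i)+16\alpha(g_1)\alpha(g_3).$$

At most $3(k+1)^2$ triples of gaps have maximum $k$. Summing over the indices and dividing by $q^4$ proves (A.3).

Let $\mathcal D_j$ be the partition of $(0,1]$ into $2^j$ equal intervals, closed on the right. Call $J\in\mathcal D_j$ *heavy* if $\mu(J)>2^{1-j}$. The interval $(0,1]$ is not heavy. Every atom of $\mu$ lies in a heavy interval whose level is bounded in terms of $q$ and the weights.

Let $M_j$ be the restriction of $\mu$ to the maximal heavy dyadic intervals of level $j$, and put $\nu_j=\sum_{l>j}M_l$. Then $\mu=\sum_{j\ge1}M_j$, and this sum is finite. By maximality,

$$\nu_j(J)\le2^{1-j}\quad(J\in\mathcal D_j),\qquad M_j(J)\le2^{2-j}\quad(J\in\mathcal D_{j-1}). \tag{A.4}$$

If $J\in\mathcal D_j$ is heavy, then $\mu(J)-\bar\mu(J)\ge\mu(J)/2>2^{-j}$. Hence $\mu(J)\le2\cdot8^j\{\mu(J)-\bar\mu(J)\}^4$. By (A.3),

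$$\bar M_j(J)\le C8^ja(q)\qquad(J\in\mathcal D_{j-1}). \tag{A.5}$$

Let $t_j$ be the left endpoint of the interval of $\mathcal D_j$ containing $t$. For each $l$, split $(0,t]$ at $t_1,\dots,t_{l-1}$ and evaluate $M_l$. Summing over $l$ gives

$$\mu((0,t])=\sum_{j\ge1}\nu_j((t_{j-1},t_j])+\sum_{j\ge1}M_j((t_{j-1},t]). \tag{A.6}$$

Each interval $(t_{j-1},t_j]$ is empty or belongs to $\mathcal D_j$. Thus (A.2) and (A.4) give

$$E\max_t|\nu_j^*((t_{j-1},t_j])|\le C\alpha(q)2^{-j/2}.$$

For the second sum in (A.6), note that $\bar M_j$ has no atoms. Bisect every interval of $\mathcal D_{j-1}$ into two intervals of equal $\bar M_j$-mass, and continue for $4j$ generations. By (A.5), each final piece has $\bar M_j$-mass at most $C2^{-j}a(q)$.

Let $(u,v]$ be the final piece containing $t$. The interval $(t_{j-1},u]$ is a disjoint union of at most one piece from each generation. Since $M_j$ is a nonnegative measure,

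$$|M_j^*((u,t])|\le|M_j^*((u,v])|+\bar M_j((u,v]).$$

Apply (A.2) and (A.4) to each generation. This gives

$$E\max_t|M_j^*((t_{j-1},t])|\le C(4j+1)\alpha(q)2^{-j/2}+C2^{-j}a(q).$$

Summing both bounds over $j$ completes the proof. ∎

**Lemma 3.** *Let $e_y$ be the indicator of $(0,y)$, and put*

$$\chi(u)=\int_0^\infty\frac{u^\lambda e^{-u}}{\Gamma(\lambda+1)}\,d\lambda.$$

*Then $0\le\chi\le1$ and $\int_0^\infty(1-\chi)=1/2$. The operator $G$ is a contraction on $L^2(0,\infty)$, so $S=(\mathrm{Id}-G^*G)^{1/2}$ is also a contraction. For all $b,y>0$,*

$$\|Se_y\|^2+\|Ge_y-e_y\|^2\le C\sqrt{by}. \tag{A.7}$$

*For fixed $y,z>0$, as $b\to0$,*

$$\frac{\langle Se_y,Se_z\rangle}{\sqrt b}\to\sqrt{\frac y\pi}\,I(y=z),\qquad\frac{\langle Ge_y-e_y,\,Ge_z-e_z\rangle}{\sqrt b}\to0\ \text{ if }y\ne z.$$

**Proof.** Let $\Lambda_\lambda$ be the standard gamma distribution function of shape $\lambda$. The integrand defining $\chi$ equals $\Lambda_\lambda(u)-\Lambda_{\lambda+1}(u)$. Hence $\chi(u)=\int_0^1\Lambda_\lambda(u)\,d\lambda\le1$, and $\int(1-\chi)=\int_0^1\lambda\,d\lambda=1/2$.

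Since $\int_0^\infty k_G(t;x,b)\,dx=\chi(t/b)$, Jensen's inequality gives

$$\|G\varphi\|^2\le\int_0^\infty\varphi(t)^2\chi(t/b)\,dt\le\|\varphi\|^2.$$

If $y<b$, (A.7) follows from $\|e_y\|^2=y\le\sqrt{by}$. Now let $b\le y\le z$, and write $P_y(x)=Ge_y(x)=P(T<y)$. Then

$$\langle Se_y,Se_z\rangle=y-\int P_yP_z\,dx=\int_0^y\{1-\chi(t/b)\}\,dt+\int P_y(1-P_z)\,dx. \tag{A.8}$$

The first integral on the right lies in $[0,b/2]$. In the second, substitute $x=y+u\sqrt{by}$. For $x>0$, Markov's inequality and (2) give

$$P_y(1-P_z)\le P_y(1-P_y)\le|P_y-e_y|\le P(|T-x|\ge|x-y|)\le\frac C{1+u^2}.$$

Integration proves (A.7) and supplies a dominating function for the limits.

For fixed $u$ and $b\to0$, we have $P_y(x)\to\Phi(-u)$, where $\Phi$ is the standard normal distribution function. Also $P_z(x)\to1$ if $z>y$. Since $\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$, the first limit follows from (A.8). For the second, $P_z(x)-e_z(x)\to0$ when $z>y$, and the same dominating function applies. ∎
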